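# Estimating the scale of the state space of Markov renewal processes with multiplicative inter-arrival times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stationary Markov renewal process, let the inter-arrival time be a known power of the distance between consecutive states, multiplied by an independent factor. We ask whether the distance can itself be estimated when it is measured on an unknown continuous and increasing scale $\psi$. We assume that the states lie in $[0,1]$, that their transition density is bounded and bounded away from zero, and that the factor satisfies a moment condition. Then $\psi$ can be estimated in $L_1$ at the almost parametric rate $n^{-1/2}\log n$, without any smoothness. This rate is minimax if the factor has finite Fisher information for scale. If, moreover, $\psi$ has known smoothness $s>1$ and positive derivative, and the transition density is Hölder, the rate at an interior point is $(\log n/n)^{1/2}$. We find the exact efficiency bound and an estimator that attains it. Finally, the inter-arrival time density can still be estimated at the rate $n^{-1/2}$ if $\psi$ is Hölder of any positive order, the logarithm of the distance has a bounded density, and the factor has a sufficiently regular density.

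*AMS 2020 subject classifications.* Primary: 62G08, 62M05; secondary: 62G07, 62G20.

*Keywords.* Haar expansion, minimax rate, efficient estimator, logarithmic correlation, local von Mises statistic.

## 1 Introduction

Suppose we observe $(X_0,T_0),\dots,(X_n,T_n)$ from a Markov renewal process whose embedded chain is stationary, with values in $[0,1]$ and transition density $q$. Denote by $p_2$ the density of $(X_{j-1},X_j)$ and by $\varrho$ the density of $V_j=T_j-T_{j-1}$. Greenwood, Schick and Wefelmeyer (2011) study the model $V_j=|X_j-X_{j-1}|^\alpha W_j$. Here $\alpha>0$ is known, and the $W_j$ are positive, i.i.d. with density $g$, and independent of the chain. They show that a local von Mises statistic estimates $\varrho(v)$ at the rate $n^{-1/2}$.

Their model presupposes that the states are recorded on the scale on which the distance acts. In their examples this would be tectonic stress or the number of susceptibles. What is recorded may well be an uncalibrated increasing function of such a quantity. We therefore consider the model
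$$V_j=D_j^\alpha W_j,\qquad D_j=|\psi(X_j)-\psi(X_{j-1})|,\tag{1.1}$$
with $\psi$ unknown, continuous and strictly increasing. How well do the inter-arrival times determine $\psi$, and does the parametric rate for $\varrho$ survive?

Set $\beta=1/\alpha$. Since $\psi$ is determined only up to origin and unit, we take $\int\psi=0$ and $E[W_j^\beta]=1$. We write $\Psi$ for the set of continuous and strictly increasing $\psi$ with integral zero. Throughout the paper we assume
$$0<c_0\le q\le C_0,\qquad E[W_j^{2\beta}]<\infty.\tag{1.2}$$
Let $Y_j=V_j^\beta$ and $\varepsilon_j=\beta\log W_j$, so that $\log Y_j=\log D_j+\varepsilon_j$. Let $f$ be the density of $\varepsilon_j$, and $J=\int f'^2/f$ its Fisher information.

For an increasing regression function the optimal $L_1$-rate is $n^{-1/3}$, and for smoothness $s$ it is $n^{-s/(2s+1)}$. One might expect the same rates for $\psi$. We show that $\psi$ can in fact be estimated at the parametric rate up to a logarithm, and we determine the logarithm. The heuristic reason is that a multiplicative error measures short distances very precisely. The information in a direction $\delta$ is
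$$J\iint\Big(\frac{\delta(x)-\delta(y)}{\psi(x)-\psi(y)}\Big)^2p_2(x,y)\,dx\,dy.$$
This resembles the squared Sobolev seminorm of order $1/2$, for which point evaluation only just fails to be continuous.

Our basic estimator is linear in the $Y_j$. For a dyadic interval $I=[i2^{-l},(i+1)2^{-l})$ in $[0,1)$, with left and right halves $I^-$ and $I^+$, put $e_I=(\mathbf 1_{I^+}-\mathbf 1_{I^-})/2$. The Haar expansion of $\psi$ is $\sum_I\theta_Ie_I$, where $\theta_I$ is the average of $\psi(y)-\psi(x)$ over $I^-\times I^+$. These rectangles tile the triangle $\{x<y\}$. Hence every jump can be assigned to exactly one Haar coefficient.

Let $X_j^-$ and $X_j^+$ be the smaller and the larger of $X_{j-1}$ and $X_j$. Set
$$\mathcal J_I=\{j\le n:X_j^-\in I^-,\ X_j^+\in I^+\},\qquad \nu_I=n|I|^2.$$
For real weights $w_j$, $j\in\mathcal J_I$, with sum one, consider the Kolmogorov distance between the weighted empirical distribution of the $X_j^-$ and the uniform distribution on $I^-$, and likewise for $X_j^+$ and $I^+$. Let $d_I(w)$ be the larger of the two distances. Choose the weights to minimize the strictly convex function $Q_I(w)=\sum w_j^2+\nu_I^{1/4}d_I^2(w)$, and define
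$$\hat\psi=\sum_{I:\,\nu_I\ge1}\hat\theta_Ie_I,\qquad \hat\theta_I=\sum_{j\in\mathcal J_I}w_jY_j.\tag{1.3}$$

In Section 2 we prove that $\hat\psi$ has the $L_1$-rate $n^{-1/2}\log n$ for all $\psi\in\Psi$. For finite $J$ this rate is minimax, and the lower bound comes from perturbations of the Cantor function. For finite $J$, Hölder $q$, and $\psi$ of smoothness $s>1$ with positive derivative, the smallest asymptotic variance at an interior point $x$ is
$$\frac{\psi'(x)^2}{4\pi^2sJp_2(x,x)}\cdot\frac{\log n}{n}.$$
It can be attained without knowing $q$ or $g$. We also give conditions under which the local von Mises statistic based on $\hat\psi$ keeps the rate $n^{-1/2}$.

Parametric rates for local U-statistics go back to Frees (1994). Closest to our last result is Schick and Wefelmeyer (2013), who treat the response density in a regression model whose unknown regression function is twice continuously differentiable with positive derivative. Multiplicative errors in distances were used in multidimensional scaling by Ramsay (1977). Recent minimax results on recovering $n$ positions from noisy affinities or distances are in Giraud et al. (2021) and Vishwanath and Arias-Castro (2025). Their rates are $n^{-1/2}$ up to logarithms, but they observe all $\binom n2$ pairs. We know the order of the positions and have only $n$ measurements. The rate $(\log n/n)^{1/2}$, with an efficient variance that depends on the smoothness, is known from Wicksell's problem; see Groeneboom and Jongbloed (1995) and Golubev and Levit (1998). We are not aware of earlier work on model (1.1).

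## 2 Results

We write $C$ for constants that do not depend on $n$. Two consequences of (1.2) are used repeatedly. First, the chain is $\varphi$-mixing at a geometric rate, so that
$$\operatorname{Var}\sum_{j=1}^n\Phi(X_{j-1},X_j,W_j)\le CnE[\Phi^2(X_0,X_1,W_1)].\tag{2.1}$$
Second, suppose we split the sample into three blocks and discard one transition between consecutive blocks. The joint law of the blocks then has a bounded density with respect to the product of their laws. In proving $O_P$ and $o_P$ statements we may therefore treat the blocks as independent.

Sums over $I$ extend over the dyadic intervals with $\nu_I\ge1$. Let $\mu(I)$ be the increment of $\psi$ over $I$, and $M_I=\mu(I)/|I|$.

**Theorem 1.** *There is a constant $C$, depending only on $c_0$ and $E[W_1^{2\beta}]$, such that for all $\psi\in\Psi$, $n\ge2$ and $0\le x<1$,*
$$E[(\hat\psi(x)-\psi(x))^2]\le\frac Cn\sum_{I\ni x}M_I^2,\qquad E\int|\hat\psi-\psi|\le C(\psi(1)-\psi(0))\frac{\log n}{n^{1/2}}.$$
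*In particular, the mean squared error is $O(\log n/n)$ uniformly in $x$ if $\psi$ is Lipschitz.*

*Proof.* Let $Q_I$ and $d_I$ denote the values at the minimizing weights. If $\mathcal J_I$ is empty, set $d_I=1$ and $Q_I=\nu_I^{1/4}$. We begin by showing
$$E[Q_I]\le C/\nu_I.\tag{2.2}$$

Since $q\ge c_0$, we can construct the chain together with i.i.d. Bernoulli$(c_0)$ variables $\iota_j$ and, independently of these, i.i.d. uniform variables $U_j$, such that $X_j=U_j$ whenever $\iota_j=1$. Consider the even $j\in\mathcal J_I$ with $\iota_{j-1}=\iota_j=1$. Their number $N$ is binomial with parameters $\lfloor n/2\rfloor$ and $c_0^2|I|^2/2$. Given $N$, the corresponding pairs $(X_j^-,X_j^+)$ become, after rescaling, independent uniform points $(S_i,S_i')$, $i\le N$, of the unit square. It suffices to find good weights carried by these points.

Condition on the value of $N$, assume $N\ge2$, and let $m=\lfloor N^{1/4}\rfloor$. Extend the order statistics by $S_{(r+N)}=S_{(r)}+1$. If $S_i=S_{(r)}$, set $a_i=(S_{(r+m)}-S_{(r)})/m$. Then $\sum a_i=1$, and $ma_i$ is Beta$(m,N-m)$ distributed. Its variance is at most $m/N^2$, and its eighth moment is at most $C(m/N)^8$. Hence
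$$E\sum_i(a_i-1/N)^2\le CN^{-5/4},\qquad E\max_i(ma_i)^2\le\big(CN(m/N)^8\big)^{1/4}\le CN^{-5/4}.$$
If exactly $r$ of the $S_i$ are at most $t\in[0,1]$, then
$$\sum_ia_i\mathbf 1(S_i\le t)-t=\frac1m\sum_{l=1}^m\big((S_{(r+l)}-t)-S_{(l)}\big).$$
Both $S_{(r+l)}-t$ and $S_{(l)}$ lie between $0$ and $\max ma_i$, so this is bounded in absolute value by $\max ma_i$.

Define $a_i'$ in the same way from the $S_i'$. When listed in the order of the $S_i$, the numbers $a_i'-1/N$ have sum zero and are in uniformly random order. If $\Sigma_r$ are their partial sums, $\Sigma_r/(N-r)$ is a martingale. Doob's inequality, applied from both ends up to the middle, gives
$$E\max_r\Sigma_r^2\le CE\sum_i(a_i'-1/N)^2\le CN^{-5/4}.$$
The same holds with the coordinates interchanged. The weights $w_i=a_i+a_i'-1/N$ therefore satisfy $E\sum w_i^2\le C/N$ and $E[d_I^2(w)]\le CN^{-5/4}$. Since always $Q_I\le1+\nu_I^{1/4}$, we obtain for all $N\ge0$
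$$E(Q_I|N)\le C(N+1)^{-1}+C\nu_I^{1/4}(N+1)^{-5/4}.$$
For binomial $N$ we have $E[(N+1)^{-2}]\le2/(E[N])^2\le C\nu_I^{-2}$. Now (2.2) follows from Jensen's inequality.

Write $\hat\theta_I-\theta_I=\xi_I+r_I$ with
$$\xi_I=\sum_{j\in\mathcal J_I}w_jD_j(W_j^\beta-1),\qquad r_I=\sum_{j\in\mathcal J_I}w_j\big(\psi(X_j^+)-\psi(X_j^-)\big)-\theta_I.$$
The weights depend only on the chain, and the sets $\mathcal J_I$ are disjoint. Hence the $\xi_I$ are centered and uncorrelated. We have $D_j\le\mu(I)$ for $j\in\mathcal J_I$, and integration by parts gives $|r_I|\le\mu(I)d_I$. By (2.2),
$$E[\xi_I^2]\le CM_I^2/n,\qquad E[r_I^2]\le C\nu_I^{-1/4}M_I^2/n.$$
Truncating the Haar expansion produces an error at $x$ of at most $\mu(I)\le2n^{-1/2}M_I$, where $I\ni x$ is the interval with $1\le\nu_I<4$. Thus
$$\hat\psi-\psi=\sum_I\xi_Ie_I+R,\qquad (E[R^2(x)])^{1/2}\le Cn^{-1/2}\sum_{I\ni x}\nu_I^{-1/8}M_I.\tag{2.3}$$
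Since $\sum_{I\ni x}\nu_I^{-1/4}\le C$, the first assertion follows from the Cauchy–Schwarz inequality. It implies $E|\hat\psi(x)-\psi(x)|\le Cn^{-1/2}\sum_{I\ni x}M_I$. Each of the $O(\log n)$ levels contributes $\psi(1)-\psi(0)$ to the integral of this sum, which gives the second assertion. □

For later use, let $\zeta$ be a bounded non-random function and $\zeta_I=\int_I|\zeta|$. From (2.3) we also obtain
$$E\Big|\int\zeta(\hat\psi-\psi)\Big|\le Cn^{-1/2}\Big(\Big(\sum_IM_I^2\zeta_I^2\Big)^{1/2}+\sum_I\nu_I^{-1/8}M_I\zeta_I\Big).\tag{2.4}$$

The full factor $\log n$ in the $L_1$-bound is necessary, even when $q$ and $g$ are known.

**Theorem 2.** *Let $J$ be finite. There is a $c>0$ such that, for all large $n$ and every estimator $\check\psi$,*
$$\sup_{\psi\in\Psi:\ \psi(1)-\psi(0)=2}E_\psi\int|\check\psi-\psi|\ge c\,\frac{\log n}{n^{1/2}}.$$

*Proof.* We use Assouad's method on many levels at once. Let $F$ be the Cantor function. A point $t\in(0,1)$ has *order* $l$ if it is an odd multiple of $2^{-l}$. For such $t$, the gap $G_t=\{F=t\}$ has length $3^{-l}$, and the function
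$$\Lambda_t=(2^{-l}-|F-t|)^+$$
vanishes outside an interval of length $3^{1-l}$. Set $a_l=\eta3^ln^{-1/2}$ with $0<\eta\le1/3$. For signs $\omega_t=\pm1$ define
$$\psi_\omega(x)=x+F(x)+\sum_{2\le l\le\log_9n}a_l\sum_{t\text{ of order }l}\omega_t\Lambda_t(x)-c_\omega,$$
with $c_\omega$ chosen to make the integral zero. The $\Lambda_t$ of one order are positive on disjoint sets, and $\sum a_l\le1/2$. Hence the increments of $\psi_\omega$ exceed half of those of $F$. In particular $\psi_\omega\in\Psi$, and $\psi_\omega(1)-\psi_\omega(0)=2$.

Let $t$ have order $l$. Changing the sign $\omega_t$ changes $\log|\psi_\omega(x)-\psi_\omega(y)|$ by at most $4a_l|\Lambda_t(x)-\Lambda_t(y)|/|F(x)-F(y)|$, with $0/0=0$. The squared Hellinger distance between $f$ and $f(\cdot-a)$ is at most $Ja^2/4$. Conditioning on the chain, we see that the squared Hellinger distance between the two laws of the sample is at most $Cna_l^2K_t$, where
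$$K_t=\iint\Big(\frac{\Lambda_t(x)-\Lambda_t(y)}{F(x)-F(y)}\Big)^2dx\,dy\le2\cdot3^{1-l}\int\min\Big(1,\frac{4^{1-l}}{(F(y)-t)^2}\Big)dy.$$

Call $t$ *good* if, for each $1\le j<l$, its distance from $2^{-j}\mathbb Z$ exceeds $2^{-j}/(16(l-j)^2)$. For a given $j$ this fails for a fraction at most $1/(4(l-j)^2)$ of the points of order $l$. As $\pi^2/24<1/2$, at least $2^{l-2}$ of these points are good.

Under Lebesgue measure, the distribution of $F$ puts mass $3^{-j}$ on each point of order $j$, and has no other mass. The points of order $j\ge l$ contribute at most $C3^{-j}2^{j-l}$ to the last integral. For good $t$, those of order $j<l$ contribute at most $C3^{-j}4^{j-l}(l-j)^4$. Summation over $j$ gives $K_t\le C9^{-l}$. The squared Hellinger distance is then at most $C\eta^2$. We fix $\eta$ so small that the total variation distance is at most $1/2$.

For $x\in G_t$, changing $\omega_t$ changes $\psi_\omega(x)$ by $2a_l(2^{-l}-\int\Lambda_t)\ge a_l2^{-l}$. For good $t$, Le Cam's two-point inequality shows that the average of $E_\omega|\check\psi(x)-\psi_\omega(x)|$ over all $\omega$ is at least $a_l2^{-l}/4$. The gaps are disjoint. Hence the average $L_1$-risk is at least
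$$\sum_{2\le l\le\log_9n}2^{l-2}\,3^{-l}\,\frac{a_l2^{-l}}4=\frac{\eta(\lfloor\log_9n\rfloor-1)}{16\,n^{1/2}}.\qquad\square$$

For smooth $\psi$ we can determine the constant as well. Let $\|\cdot\|_s$ denote the usual Hölder norm of order $s$.

**Theorem 3.** *Let $J$ be finite and $q$ Hölder continuous. Let $s>1$ and $0<x<1$, and set*
$$\sigma^2(\psi)=\frac{\psi'(x)^2}{4\pi^2sJp_2(x,x)}.$$

*(a) There is an estimator $\psi^*$, depending on $s$ but not on $q$ or $g$, with the following property. Let $\psi=\psi_n\in\Psi$ satisfy $\|\psi\|_s\le L$ and $\psi'\ge1/L$ for a fixed $L$, and let $\vartheta>0$. Then the values of $(n/\log n)^{1/2}(\psi^*-\psi)/\sigma(\psi)$ at $x$ and $x+n^{-\vartheta}$ are asymptotically jointly normal, with means zero, variances one and correlation $\min(2s\vartheta,1)$.*

*(b) Let $\psi_0\in\Psi$ satisfy $\|\psi_0\|_s<\infty$ and $\psi_0'>0$. Let the loss function $\mathcal L\ge0$ be bounded, continuous, even, and non-decreasing on $[0,\infty)$, and let $\mathcal N$ be standard normal. For every $\eta>0$ and every sequence of estimators $\check\psi$,*
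$$\liminf_{n\to\infty}\ \sup_{\psi\in\Psi:\ \|\psi-\psi_0\|_s\le\eta}E_\psi\,\mathcal L\Big(\Big(\frac n{\log n}\Big)^{1/2}\frac{\check\psi(x)-\psi(x)}{\sigma(\psi_0)}\Big)\ge E[\mathcal L(\mathcal N)].$$

*Proof.* Translate the state space so that $x=0$, and write $p=p_2(x,x)$. Set
$$b=n^{-1/(2s)},\quad A=e^{-\sqrt{\log n}},\quad B=A^2,\quad U=[-A,A],\quad e_n=\frac{\log n}{4\pi^2s}.$$
Let $\gamma\in(0,1]$ be a common Hölder exponent of $p_2$ and $\psi'$. We write $O^*(r_n)$ for a term that is $O_P(r_n(\log n)^C)$ for some $C$. Both $O^*(A^\gamma)$ and $O^*(n^{-1/2}/b)$ are $o_P(1)$. For a function $\varphi$ put $\nabla\varphi(u,u')=(\varphi(u)-\varphi(u'))/(u-u')$.

We begin with the least favorable direction. Let $k$ be an even and infinitely differentiable kernel with support in $[-1,1]$, integral one, and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. With $k_b(u)=k(u/b)/b$, set
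$$\kappa=k_b-k_B,\qquad\varphi(u)=-\frac1{2\pi^2}\int\log|u-y|\,\kappa(y)\,dy.$$
Then $2\pi^2\varphi(u)=\log(B/b)+\lambda(u/B)-\lambda(u/b)$, where $\lambda=k*\log|\cdot|$. The function $\lambda$ has bounded derivatives of all positive orders. At infinity, $\lambda(u)=\log|u|+O(u^{-2})$ and $\lambda'(u)=1/u+O(|u|^{-3})$. Consequently, uniformly in $u$,
$$2\pi^2\varphi(u)=\log^+\frac B{\max(|u|,b)}+O(1),\qquad|\varphi'(u)|\le\frac C{\max(|u|,b)},\tag{2.5}$$
and $|\varphi(u)|+|u\varphi'(u)|\le CB^2/u^2$ for $|u|\ge2B$. It follows that
$$\int(|\varphi|+\varphi^2)\le CB,\qquad\int|\varphi'|\le C\log n,\qquad\|\varphi\|_s\le Cb^{-s}.$$
We also have the identity
$$2\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\varphi(u)-\varphi(u')}{(u-u')^2}\,du'=\kappa(u).\tag{2.6}$$
Indeed, the operator on the left has Fourier multiplier $2\pi|\omega|$, and the Fourier transform of $\varphi$ is that of $\kappa$ divided by $2\pi|\omega|$. By (2.5) and (2.6), for $0\le r\le B$,
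$$\iint_{\mathbb R^2}\nabla\varphi\,\nabla\varphi(\cdot-r,\cdot-r)=\int\varphi(u)\kappa(u-r)\,du=\frac1{2\pi^2}\log\frac B{\max(r,b)}+O(1).\tag{2.7}$$
This is asymptotically equivalent to $e_n$ for $r=0$, and to $\min(2s\vartheta,1)e_n$ for $r=n^{-\vartheta}$.

Little is lost by restricting to $U^2$:
$$\iint_{\mathbb R^2\setminus U^2}(\nabla\varphi)^2+\int_U\int_{\mathbb R\setminus U}\frac{|\varphi(u)-\varphi(u')|}{(u-u')^2}\,du'\,du\le CA.\tag{2.8}$$
To see this, note that both integrals are unchanged if we replace $\varphi$ by $\varphi(A\,\cdot)$ and $U$ by $[-1,1]$. A smooth cutoff splits $\varphi(A\,\cdot)$ into $\varphi_1+\varphi_2$. Here $\varphi_1$ has support in $[-1/2,1/2]$ and $\int(|\varphi_1|+\varphi_1^2)\le CA$, while $|\varphi_2(u)|+|\varphi_2'(u)|\le CA^2/(1+u^2)$. Each part contributes $O(A)$.

Put $a=\nabla\varphi\,\mathbf 1_{U^2}$, so that $|a|\le C/b$. Symmetrization, (2.6) and (2.8) give, for continuously differentiable $\delta$ on $U$,
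$$\iint a\,\nabla\delta=\int_U\delta(\kappa-\kappa_0),\qquad\int_U|\kappa_0|\le CA,\tag{2.9}$$
where $\kappa_0$ does not depend on $\delta$.

We now construct a one-step estimator with sample splitting, in the manner of Bickel (1982). Take two blocks of $\lfloor n/\log n\rfloor$ transitions and a third block with the remaining $n_3\sim n$ transitions. Let $\hat\psi_1$ be the estimator (1.3) from the first block. On $U$ set $\tilde\psi=\hat\psi_1*k_b$ and $\delta=\psi-\tilde\psi$. The smoothing bias is $O(b^s)=O(n^{-1/2})$, and its derivative is $O(n^{-1/2}/b)$. Theorem 1 therefore gives
$$E[\delta^2(u)]+b^2E[\delta'(u)^2]\le C\frac{(\log n)^2}n,\qquad E[(\nabla\delta(u,u'))^2]\le\frac{C(\log n)^2}{n\max(|u-u'|,b)^2}.$$
Since $\int|\nabla\varphi(u,u+r)|\,du\le\int|\varphi'|$ for every $r$, we obtain
$$\iint|a|=O^*(A),\qquad\iint|a\,\nabla\delta|=O^*(n^{-1/2}),\qquad\iint|a|(\nabla\delta)^2=O^*\Big(\frac1{nb}\Big).\tag{2.10}$$

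The second block serves to estimate $p$ and the score function. Let $4A^2\tilde p$ be the relative frequency of its transitions in $U^2$, and $\tilde c=\tilde\psi'(0)/\tilde p$. By (2.1) and the Hölder properties,
$$\sup_{U^2}|\tilde c\,p_2/\nabla\psi-1|=O_P(A^\gamma).\tag{2.11}$$
Write $\log_*t=\log\max(t,1/\log n)$ and $\hat D_j=\hat\psi_1(X_j^+)-\hat\psi_1(X_j^-)$. For the $j$ in the second block with $X_j^+-X_j^-\ge1/2$, form the residuals $\log Y_j-\log_*\hat D_j$. Their number is of exact order $n/\log n$ in probability. By Theorem 1, their average distance from the corresponding $\varepsilon_j$ is $O^*(n^{-1/2})$. A bar will denote an average over these residuals.

We estimate the score by the criterion of Cox (1985). Fix smooth functions $\chi_1,\chi_2,\dots$ with compact support that are dense in $C_0(\mathbb R)$, and hence in $L_2(f)$. Among those with $i\le\log n$ and $\|\chi_i\|_{C^2}\le\log n$, let $\chi$ maximize $2\overline{\chi_i'}-\overline{\chi_i^2}+(\overline{\chi_i})^2$. By Chebyshev's inequality and a union bound, all these averages are within $O^*(n^{-1/2})$ of the corresponding integrals under $f$, uniformly in $i$. The criterion under $f$ equals $J-\operatorname{Var}_f(\chi_i+f'/f)$. Hence $\operatorname{Var}_f(\chi+f'/f)=o_P(1)$. The function $\ell=(\chi-\overline\chi)/\overline{\chi'}$ thus satisfies $\|\ell\|_{C^2}=O^*(1)$ and
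$$\int\ell f=O^*(n^{-1/2}),\qquad\int\ell'f=1+O^*(n^{-1/2}),\qquad\int\ell^2f=\frac1J+o_P(1).\tag{2.12}$$

In what follows, sums extend over the third block, and an index $j$ on a function of two variables means evaluation at $(X_{j-1},X_j)$. Define
$$\psi^*(0)=\int\hat\psi k_B+\int\tilde\psi\kappa+\frac{\tilde c}{n_3}\sum_ja_j\ell(\tilde\varepsilon_j),\qquad\tilde\varepsilon_j=\log\frac{Y_j}{|X_j-X_{j-1}|}-\log_*(\nabla\tilde\psi)_j.$$
The estimator may be defined arbitrarily if a denominator vanishes, since the probability of this tends to zero.

We have $\tilde\varepsilon_j=\varepsilon_j+t_j$ with $t=\log\nabla\psi-\log_*(\nabla\psi-\nabla\delta)$. For large $n$,
$$|t|\le|\nabla\delta|\log n,\qquad|t-\nabla\delta/\nabla\psi|\le C(\nabla\delta)^2\log n.$$
The second bound follows from a Taylor expansion if $|\nabla\delta|\le1/(2L)$, and from the first bound otherwise. Split the last term of $\psi^*(0)$ into
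$$S_0=\frac{\tilde c}{n_3}\sum_ja_j\Big(\ell(\varepsilon_j)-\int\ell f\Big),\qquad S_1=\frac{\tilde c}{n_3}\sum_ja_j\Big(\ell(\varepsilon_j+t_j)-\ell(\varepsilon_j)+\int\ell f\Big).$$

To treat $S_1$, regard the blocks as independent and condition on the first two. By (2.1), (2.10) and (2.12), the conditional variance of $S_1$ is
$$O^*(n^{-1})\iint a^2\big((\nabla\delta)^2+n^{-1}\big)=O^*((nb)^{-2})=o_P(n^{-1}).$$
A Taylor expansion of $\ell$ and (2.10)–(2.12) show that its conditional mean is
$$\tilde c\iint a\,p_2\Big(\int\ell f+t\int\ell'f\Big)+O^*\Big(\frac1{nb}\Big)=\iint a\,\nabla\delta+O^*\Big(\frac{A^\gamma}{n^{1/2}}+\frac1{nb}\Big).$$
In (2.9) we have $\int\delta\kappa_0=O^*(An^{-1/2})$. Therefore $S_1=\int\delta\kappa+o_P(n^{-1/2})$, and
$$\psi^*(0)=\int\psi k_b+\int(\hat\psi-\psi)k_B+S_0+o_P(n^{-1/2}).$$
The first term on the right is $\psi(0)+O(n^{-1/2})$. To the second we apply (2.4) with $\zeta=k_B$. Here $M_I\le L$, and on each level $\sum\zeta_I\le C$ and $\sum\zeta_I^2\le C\min(1,|I|/B)$. So this term is $O_P(n^{-1/2}(\log n)^{1/4})$. We arrive at
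$$\psi^*(0)-\psi(0)=S_0+o_P\big((\log n/n)^{1/2}\big).$$

The same expansion holds at $r=n^{-\vartheta}$, with the same $\ell$ and with $a$ replaced by its translate $a^r$. In both cases $\tilde c=\psi'(0)/p+o_P(1)$. The averages of $a_j^2$, $(a_j^r)^2$ and $a_ja_j^r$ have variances $O(\log n/(nb^2))=o(1)$. By (2.7) and (2.8) they are equivalent in probability to $pe_n$, $pe_n$ and $\min(2s\vartheta,1)pe_n$, respectively.

Given the whole chain and the first two blocks, the summands of $S_0$ are independent, centered and uniformly $O^*(1/(nb))=o_P(n^{-1/2})$. The conditional variance of $S_0$ is equivalent in probability to
$$\frac{\psi'(0)^2}{p^2}\cdot\frac{pe_n}{nJ}=\sigma^2(\psi)\frac{\log n}n.$$
The bivariate Lindeberg theorem, applied conditionally, proves (a).

For (b), let $\bar\varphi$ be the integral of $\varphi$ over the state space. For real $z$ set
$$\psi_{nz}=\psi_0+z\rho_n(\varphi-\bar\varphi)/e_n,\qquad\rho_n=\sigma(\psi_0)(\log n/n)^{1/2}.$$
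Then $\|\psi_{nz}-\psi_0\|_s=O((\log n)^{-1/2})$, so $\psi_{nz}$ eventually lies in the set over which the supremum is taken. By (2.5), $(\psi_{nz}(0)-\psi_0(0))/\rho_n\to z$.

Passing from $\psi_0$ to $\psi_{nz}$ shifts $\log Y_j$ by $\log(1+zc_j)$, where $c_j=\rho_n(\nabla\varphi/\nabla\psi_0)_j/e_n$. We have $\max|c_j|\to0$. As above, (2.1), (2.7) and (2.8) give $J\sum_{j\le n}c_j^2\to1$ in probability. The standard expansion for location shifts with finite Fisher information (Hájek and Šidák, 1967), applied conditionally on the chain, gives the log-likelihood ratio
$$-z\sum_{j=1}^nc_j\frac{f'}f(\varepsilon_j)-\frac{z^2}2+o_P(1),$$
and the sum is asymptotically standard normal. The submodel is thus locally asymptotically normal with information one. By the local asymptotic minimax theorem, the asymptotic maximal risk for estimating $z$ in such a model is at least $E[\mathcal L(\mathcal N)]$; see van der Vaart and Wellner (1996, Theorem 3.11.5). This proves (b). □

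Part (a) allows $\psi$ to vary with $n$. Hence $\psi^*$ attains the bound in (b) as $\eta\to0$, and nothing is lost by not knowing $q$ and $g$. Down to the resolution $n^{-1/(2s)}$, the limiting correlation of the errors is proportional to the logarithm of the distance between the two points. This is the covariance structure of a log-correlated Gaussian field.

We return to the density $\varrho$. Split the sample into three blocks of about equal length. Compute $\hat\psi_1$ from the first, and define $\hat D_j=\hat\psi_1(X_j^+)-\hat\psi_1(X_j^-)$ as before. Let $i$ run through the $n_2$ transitions of the second block, and $j$ through the $N$ transitions of the third block with $X_j^+-X_j^-\ge1/2$. The statistic of Greenwood et al. (2011), with estimated distances, becomes
$$\hat\varrho(v)=\frac1{n_2N}\sum_i\sum_jk_b\big(v-\hat D_i^\alpha V_j/\hat D_j^\alpha\big).$$
Terms with $\hat D_i\le0$ or $\hat D_j\le0$ are set to zero.

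**Theorem 4.** *Let $\psi\in\Psi$ be Hölder with some positive exponent, and let $\log D_1$ have a bounded density. Let $f$ be twice differentiable, with $(1+e^{2t})(f(t)+|f'(t)|+|f''(t)|)$ bounded. Take for $k$ a bounded even density vanishing outside $[-1,1]$, and $b=n^{-1/4}$. Then $\hat\varrho(v)=\varrho(v)+O_P(n^{-1/2})$ for each $v>0$.*

*Proof.* We treat the blocks as independent. Put $\eta_i=\hat D_i-D_i$. By Theorem 1,
$$E\int(\hat\psi_1-\psi)^2\le\frac Cn\sum_I\frac{\mu(I)^2}{|I|}=O(n^{-1/2}).$$
Since $n/N=O_P(1)$, the averages of $\eta_i^2$ and of $\eta_j^2$ are $O_P(n^{-1/2})$. The average of $|\eta_i|$ is $O_P(n^{-1/2}\log n)$.

Define $G(d)=0$ for $d\le0$, and for $d>0$
$$G(d)=E[k_b(v-d^\alpha W_1)]=\int k_b(v-y)\frac\beta y\,f(\beta\log y-\log d)\,dy.$$
By the assumption on $f$, the functions $G$ and $G'$ are bounded and $G'$ is Lipschitz on $\mathbb R$, uniformly for large $n$. Write $\hat\varrho(v)=N^{-1}\sum_jH_j$, where $H_j$ is the average over $i$. Given the chain and the first block, the $H_j$ are independent and non-negative. If $\hat D_j>0$, the conditional mean of $H_j$ is $n_2^{-1}\sum_iG(\hat D_iD_j/\hat D_j)$.

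The selected $D_j$ are bounded below by some $d_0>0$. Call $j$ *regular* if $|\eta_j|\le d_0/2$. The other $j$ form a fraction $O_P(n^{-1/2})$, and the conditional means of their $H_j$ are bounded. They contribute $O_P(n^{-1/2})$ to $\hat\varrho(v)$.

Next we bound the conditional second moment of $H_j$ for regular $j$. The variable $\Theta_j=\beta\log v-\varepsilon_j+\log(\hat D_j/D_j)$ has conditional density at most $C\min(1,e^{2t})$ at $t$. The $i$th term of $H_j$ is at most $Cb^{-1}\mathbf 1(|\Theta_j-\log\hat D_i|\le Cb)$, and therefore has conditional $L_2$-norm at most $Cb^{-1/2}\hat D_i$. The terms with $0<b\hat D_i<|\eta_i|$ thus contribute to the norm of $H_j$ at most
$$Cb^{-3/2}\frac1{n_2}\sum_i|\eta_i|=o_P(1).$$
For the remaining non-zero terms, $|\log\hat D_i-\log D_i|\le2b$. Their contribution to $H_j$ is at most $C\Pi(\Theta_j)$, where
$$\Pi(t)=\frac1{n_2b}\sum_i\mathbf 1(|t-\log D_i|\le Cb).$$
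The bounded density of $\log D_1$ and (2.1) give $E\int\Pi^2\le C+C/(nb)$. Hence the conditional second moments are $O_P(1)$, uniformly over regular $j$. It follows that
$$\hat\varrho(v)=\frac1{n_2N}\sum_i\sum_j\mathbf 1(j\text{ regular})\,G(\hat D_iD_j/\hat D_j)+O_P(n^{-1/2}).$$

Each summand equals
$$G(D_i)+G'(D_i)(\eta_i-D_i\eta_j/D_j)+O(\eta_i^2+\eta_j^2).$$
For regular $j$ this is a Taylor expansion, and otherwise it holds because $|\eta_j|>d_0/2$. The remainders average to $O_P(n^{-1/2})$. Since $\varrho$ has a bounded second derivative near $v$, we have $E[G(D_1)]=\varrho*k_b(v)=\varrho(v)+O(b^2)$. By (2.1), the average of the $G(D_i)$ is $\varrho(v)+O_P(n^{-1/2})$.

For the linear terms it suffices to bound averages $n^{-1}\sum_l\Phi(X_{l-1},X_l)\eta_l$ over the second or third block, with $\Phi$ non-random and bounded uniformly in $n$. Given the first block, such an average has variance $o_P(1/n)$ and mean $\int\zeta(\hat\psi_1-\psi)$, with $\zeta$ non-random and uniformly bounded. In (2.4) we then have $M_I\zeta_I\le C\mu(I)$. The sum $\sum\nu_I^{-1/8}\mu(I)$ is bounded, and so is $\sum\mu(I)^2$ because $\psi$ is Hölder. Hence the mean is $O_P(n^{-1/2})$. □

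We close with two comments on the scope of the results.

1. The condition on $\log D_1$ in Theorem 4 says that $zh(z)$ is bounded for the density $h$ of $D_1^\alpha$, as in Greenwood et al. (2011). The condition on $f$ holds for gamma, Weibull and lognormal $W_j$, but it is stronger than theirs. Theorem 4 gives only the rate, and we do not claim that $\hat\varrho(v)$ is efficient.

2. The estimator $\hat\psi$ needs no smoothness parameter, whereas $\psi^*$ uses $s$. Both rely on the presence of short jumps, which is reflected in the factor $1/p_2(x,x)$ of the efficient variance. Chains whose transition density vanishes on the diagonal, and unbounded scales $\psi$, are not covered.
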